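\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\dv}{\mathbin{\Vert}}

\begin{document}
\title{A Short Proof of a Characterization of Tsallis Relative Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vigelis, de Andrade and Cavalcante studied the divergence generated by a
deformed exponential function whose inverse has a continuous, negative
second derivative. They showed that, on an alphabet of at least three
letters, the partition inequality and joint convexity hold together exactly
when this divergence is a Tsallis relative entropy. We give a short,
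self-contained proof of their theorem. Its only lemma says that the two
properties leave the divergence unchanged when a letter is split in a fixed
proportion. No Hessian is computed, and no criterion for either property
alone is needed. As a complement, we derive their two separate criteria
from one inequality, and show that the positivity hypothesis in their
Pinsker inequality is automatic on three or more letters.
\end{abstract}

\section{Introduction}

Two requirements are commonly placed on a divergence in Information
Theory. It should not grow when outcomes are merged, which is the partition
inequality, and it should be jointly convex in the two distributions. The
Kullback--Leibler divergence meets both \cite{Cover2006}, and so does the
Tsallis relative entropy $D_q$ \cite{Furuichi2004}. These are members of a
family of generalized divergences $D_\varphi$, indexed by deformed
exponential functions $\varphi$, which in turn belongs to a class
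introduced by Zhang \cite{Zhang2004}.

Vigelis, de Andrade and Cavalcante \cite[Proposition~10]{Vigelis2018} proved
that the two requirements single out $D_q$ in this family, provided that
$(\varphi^{-1})''$ is continuous and negative and that there are at least
three letters. They translate each requirement separately into a condition
on $g=-(\varphi^{-1})'/(\varphi^{-1})''$. This takes five lemmas and two
propositions, with two Hessian determinants for each direction of the
theorem. They then examine $g$ near zero, show that it is linear on
$(0,1/2)$, and extend this to $(0,1)$. In earlier work, Pardo and Vajda
\cite{Pardo1997} showed that a divergence of sum form which obeys the data
processing inequality for all channels is a Csisz\'ar divergence. Jiao
\emph{et al.} \cite{Jiao2014} pointed out that this result also needs three
letters.

In this work, we apply the two requirements together, before taking any
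derivative. Split one letter into two, in the same proportion for both
distributions. By the partition inequality, the divergence does not
decrease. By convexity it does not increase, because the split is a mixture
of the two trivial splits in which one of the new letters takes all the
mass. The resulting identity is Cauchy's equation, and it determines
$\varphi^{-1}$ on the whole of $(0,1)$ at once. The proof uses only
elementary calculus and none of the results just quoted.

Section~\ref{sec:div} fixes the notation. The characterization is proved in
full in Section~\ref{sec:main}. Sections~\ref{sec:separate}
and~\ref{sec:pinsker}, on which that proof does not depend, treat the
separate criteria and Pinsker's inequality. Section~\ref{sec:concl}
concludes.

\section{Generalized divergence}\label{sec:div}

Let $\Delta_n^\circ$ be the set of probability distributions on
$I_n=\{1,\dots,n\}$ with positive entries. We call
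$\varphi\colon\mathbb{R}\to[0,\infty)$ a \textit{deformed exponential
function} if it is convex, tends to $0$ at $-\infty$, and tends to $\infty$
at $\infty$. Such a function is strictly increasing where it is positive,
so it has a concave, strictly increasing inverse
\[
f=\varphi^{-1}\colon(0,\infty)\to\mathbb{R}.
\]
\emph{In all that follows, $f''$ is assumed to be continuous and negative on
$(0,1)$.} This is the standing hypothesis of
\cite[Section~III]{Vigelis2018}, where the sign is misprinted as $>0$
although $f$ is concave. Note that $f'>0$ on $(0,1)$.

On the square $S=(0,1)^2$, define
\[
d(x,y)=\frac{f(x)-f(y)}{f'(x)}.
\]
This function is continuous and vanishes on the diagonal. We write $d(z)$
for $z=(x,y)$, and set $d(1,1)=0$ to cover the alphabet with one letter. The
\textit{generalized divergence} is
\[
D_\varphi(\bp\dv\bq)=\sum_{i=1}^n d(p_i,q_i),
\qquad \bp,\bq\in\Delta_n^\circ.
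\]
For a real number $q>0$, the \textit{$q$-logarithm} and the \textit{Tsallis
relative entropy} are
\[
\ln_q(x)=\int_1^x s^{-q}\,ds,
\qquad
D_q(\bp\dv\bq)=-\sum_{i=1}^n p_i\ln_q\Bigl(\frac{q_i}{p_i}\Bigr).
\]
The value $q=1$ gives the Kullback--Leibler divergence.

Given a partition $\mathcal{A}$ of $I_n$ into nonempty blocks, let
$\bp^{\mathcal{A}}$ be the distribution that lists the masses of the blocks
under $\bp$. The \textit{partition inequality} holds on $\Delta_n^\circ$ if
\[
D_\varphi(\bp\dv\bq)\geq
D_\varphi(\bp^{\mathcal{A}}\dv\bq^{\mathcal{A}})
\]
for every $\mathcal{A}$ and all $\bp,\bq\in\Delta_n^\circ$. We call
$D_\varphi$ \textit{jointly convex} on $\Delta_n^\circ$ if it is a convex
function on $\Delta_n^\circ\times\Delta_n^\circ$.

\section{Properties of the generalized divergence}

\subsection{Partition inequality and joint convexity}\label{sec:main}

The following is the characterization given in
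\cite[Proposition~10]{Vigelis2018}.

\begin{thm}\label{thm:main}
Fix $n\geq3$. The divergence $D_\varphi$ has both the partition inequality
and joint convexity on $\Delta_n^\circ$ if and only if there are $q>0$,
$b>0$ and $a\in\mathbb{R}$ such that
\begin{equation}\label{eq:tsallis}
\varphi^{-1}(x)=b\ln_q(x)-a,\qquad 0<x<1.
\end{equation}
In that case $D_\varphi=D_q$ on every finite alphabet.
\end{thm}

We need one preliminary result.

\begin{lem}\label{lem:split}
If the partition inequality and joint convexity hold on $\Delta_n^\circ$ for
some $n\geq3$, then
\begin{equation}\label{eq:split}
d(tz)+d((1-t)z)=d(z),\qquad z\in S,\quad 0<t<1.
\end{equation}
\end{lem}
\begin{IEEEproof}
Fix $z=(x,y)$. For $u=(u_1,u_2)$ in the rectangle $R=(0,x)\times(0,y)$,
consider the distributions
\[
\bp_u=\Bigl(u_1,\,x-u_1,\,\frac{1-x}{n-2},\dots,\frac{1-x}{n-2}\Bigr),
\qquad
\bq_u=\Bigl(u_2,\,y-u_2,\,\frac{1-y}{n-2},\dots,\frac{1-y}{n-2}\Bigr),
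\]
which depend affinely on $u$. The last $n-2$ letters contribute a constant
to $D_\varphi(\bp_u\dv\bq_u)$, and the first two contribute
\[
F(u)=d(u)+d(z-u).
\]
Joint convexity therefore makes $F$ convex on $R$, and merging the first
two letters gives $F(u)\geq d(z)$.

Let $e=(\varepsilon,\varepsilon)$ with $0<\varepsilon<\min(x,y)$. Both $e$
and $z-e$ lie in $R$. Since $d(e)=0$, we have $F(e)=F(z-e)=d(z-e)$. Hence
\[
d(z)\leq F\bigl((1-t)e+t(z-e)\bigr)\leq d(z-e).
\]
Letting $\varepsilon\downarrow0$, we obtain $F(tz)=d(z)$ by continuity.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
\textit{Necessity}. Let $x_1,x_2>0$ with $x=x_1+x_2<1$. For all $r$ near
$1$, identity \eqref{eq:split} with $z=(x,rx)$ and $t=x_1/x$ reads
\[
d(x_1,rx_1)+d(x_2,rx_2)=d(x,rx).
\]
Differentiating twice in $r$ at $r=1$, we find
\[
k(x_1)+k(x_2)=k(x_1+x_2),
\qquad\text{where}\quad k(x)=-\frac{x^2f''(x)}{f'(x)}.
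\]
Put $q=2k(1/2)>0$. For integers $0<m<N$, additivity gives
$k(m/N)=2m\,k(1/(2N))=qm/N$. By continuity, $k(x)=qx$ on $(0,1)$, that is,
$(\ln f')'(x)=-q/x$. Thus $f'(x)=bx^{-q}$ for some $b>0$, and
\eqref{eq:tsallis} follows by integration.

\textit{Sufficiency}. If \eqref{eq:tsallis} holds, then
\[
d(x,y)=x^q\int_y^x s^{-q}\,ds=-x\ln_q(y/x),
\]
so $D_\varphi=D_q$. Extend $d$ to $(0,\infty)^2$ by this formula, which
agrees with $d(1,1)=0$. Since $\ln_q$ is concave,
\[
x_1\ln_q\Bigl(\frac{y_1}{x_1}\Bigr)+x_2\ln_q\Bigl(\frac{y_2}{x_2}\Bigr)
\leq(x_1+x_2)\ln_q\Bigl(\frac{y_1+y_2}{x_1+x_2}\Bigr).
\]
This says that $d(z_1+z_2)\leq d(z_1)+d(z_2)$. Applied repeatedly within
each block, it yields the partition inequality. Combined with
$d(\lambda z)=\lambda d(z)$ for $\lambda>0$, it shows that $d$ is convex, so
$D_\varphi$ is jointly convex.
\end{IEEEproof}

\begin{rem}
The sufficiency argument is the usual generalized log-sum inequality; see
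\cite{Furuichi2004}. Invariance under proportional splitting is a case of
the sufficiency property studied in \cite{Pardo1997,Jiao2014}. Mixing a
pair with its images under symmetries is the standard way of passing from
convexity to monotonicity of relative entropy \cite{Lindblad1974}. The last
step of the necessity proof, from an additive function to a differential
equation, is as in \cite{Vigelis2018}, with $k$ in place of $g$. The saving
comes from Lemma~\ref{lem:split}, which reaches additivity directly.
\end{rem}

\subsection{Separate criteria}\label{sec:separate}

Although Theorem~\ref{thm:main} no longer needs them, the criteria of
\cite[Propositions~1 and~8]{Vigelis2018} also admit a short common proof.
They are stated in terms of the positive function $g=-f'/f''$ on $(0,1)$.

\begin{prop}\label{prop:separate}
For $n\geq3$, the partition inequality on $\Delta_n^\circ$ is equivalent to
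the condition that $g(x+y)\geq g(x)+g(y)$ whenever $x,y>0$ and $x+y<1$. For
$n\geq2$, concavity of $g$ implies joint convexity on $\Delta_n^\circ$.
\end{prop}

Both assertions come from one weighted inequality.

\begin{lem}\label{lem:weights}
For fixed $w_1,w_2>0$, the following are equivalent:
\begin{itemize}
\item[(a)] $d(w_1z_1+w_2z_2)\leq w_1d(z_1)+w_2d(z_2)$ whenever the three
arguments lie in $S$;
\item[(b)] $g(w_1x_1+w_2x_2)\geq w_1g(x_1)+w_2g(x_2)$ whenever the three
arguments lie in $(0,1)$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Assume (a), and write $X=\sum w_ix_i$ and $G=\sum w_ig(x_i)$. Taylor's
formula gives $d(x,x+h)=-h+h^2/(2g(x))+o(h^2)$. For
$z_i=(x_i,x_i+tg(x_i))$ and $t\to0$, inequality (a) becomes
\[
-tG+\frac{t^2G^2}{2g(X)}\leq-tG+\frac{t^2G}{2}+o(t^2).
\]
Hence $G\leq g(X)$, which is (b).

Assume (b), and let $z_i=(x_i,y_i)$ be as in (a). For $0\leq t\leq1$, set
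\[
\gamma_i(t)=\varphi\bigl((1-t)f(x_i)+tf(y_i)\bigr),
\qquad s=w_1\gamma_1+w_2\gamma_2.
\]
Each $\gamma_i$ is a $C^2$ curve in $(0,1)$ from $x_i$ to $y_i$, with
$\gamma_i'(0)=-d(z_i)$. The function $s$ is positive and convex, and
$s(0),s(1)<1$, so it also takes values in $(0,1)$. Every $C^2$ curve
$\gamma$ in $(0,1)$ satisfies
\begin{equation}\label{eq:chain}
(f\circ\gamma)''=f'(\gamma)\Bigl[\gamma''-\frac{(\gamma')^2}{g(\gamma)}\Bigr].
\end{equation}
The bracket vanishes for $\gamma_i$, because $f\circ\gamma_i$ is affine. The
Cauchy--Schwarz inequality and (b) then give
\[
s''=\sum w_i\frac{(\gamma_i')^2}{g(\gamma_i)}
\geq\frac{(s')^2}{\sum w_ig(\gamma_i)}\geq\frac{(s')^2}{g(s)}.
\]
By \eqref{eq:chain}, $f\circ s$ is convex, so
$f(s(1))-f(s(0))\geq f'(s(0))s'(0)$. Equivalently,
$d(s(0),s(1))\leq-s'(0)$, which is (a).
\end{IEEEproof}

\begin{rem}
The curves $\gamma_i$ are the quasi-arithmetic means denoted by $F_\alpha$
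in \cite{Vigelis2018}. Conditions of this type go back to
\cite[Section~3.16]{Hardy1988}, and the Cauchy--Schwarz step is the
classical one in that subject. P\'ales and Pasteczka give closely related
criteria for convex \cite{Pales2020} and subadditive \cite{Pales2026}
quasi-arithmetic means.
\end{rem}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:separate}]
Take $w_1=w_2=1$. The partition inequality implies (a), by merging the
first two letters of $\bp_u$ and $\bq_u$ with $u=z_1$ and $z=z_1+z_2$.
Conversely, repeated use of (a) gives the partition inequality when there
are at least two blocks. For a single block it reads $D_\varphi\geq0$, which
holds because $d(x,y)\geq x-y$ by concavity of $f$. The first assertion now
follows from Lemma~\ref{lem:weights}. If $g$ is concave, the same lemma with
$w_1+w_2=1$ shows that $d$ is convex on $S$, which gives the second.
\end{IEEEproof}

\subsection{Pinsker's inequality}\label{sec:pinsker}

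For $0<x<y<1$, let
\[
K(x,y)=\frac{f'(1-y)}{f'(1-x)}-\frac{f'(y)}{f'(x)},
\qquad\text{and put}\qquad
c=\frac18\inf_{0<x<y<1}\frac{K(x,y)}{y-x}.
\]
The first assertion below is \cite[Theorem~11]{Vigelis2018}, and its proof
is the argument given there in integrated form. The second shows that the
hypothesis $c>0$ of that theorem is redundant when $n\geq3$.

\begin{prop}
If $n\geq2$ and the partition inequality holds on $\Delta_n^\circ$, then
\[
D_\varphi(\bp\dv\bq)\geq c\Vert\bp-\bq\Vert_1^2,
\qquad \bp,\bq\in\Delta_n^\circ.
\]
If moreover $n\geq3$, then $c\geq(1-\exp(-\mu))/8>0$, where $\mu=1/g(1/2)$.
\end{prop}
\begin{IEEEproof}
We may assume $\bp\neq\bq$. Let $x$ and $y$ be the masses of
$A=\{i:p_i<q_i\}$ under $\bp$ and $\bq$. Then $0<x<y<1$ and
$\Vert\bp-\bq\Vert_1=2(y-x)$. The partition $\{A,I_n\setminus A\}$ gives
\[
D_\varphi(\bp\dv\bq)\geq d(x,y)+d(1-x,1-y)
=\int_x^yK(x,t)\,dt\geq4c(y-x)^2.
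\]

Now let $n\geq3$. By Proposition~\ref{prop:separate}, the positive function
$g$ is superadditive, hence increasing. Thus $1/g(t)+1/g(1-t)\geq\mu$ on
$(0,1)$. For arbitrary $0<x<y<1$, write $\alpha=f'(1-y)/f'(1-x)\geq1$ and
$\beta=f'(y)/f'(x)\leq1$. Since $(\ln f')'=-1/g$,
\[
\ln\frac{\alpha}{\beta}
=\int_x^y\Bigl[\frac1{g(t)}+\frac1{g(1-t)}\Bigr]dt\geq\mu(y-x).
\]
Therefore
\[
K(x,y)=\alpha-\beta\geq1-\frac{\beta}{\alpha}
\geq1-\exp(-\mu(y-x))\geq(1-\exp(-\mu))(y-x),
\]
where the last step uses the concavity of $t\mapsto1-\exp(-\mu t)$ on
$[0,1]$.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

Under the hypotheses of \cite{Vigelis2018}, the characterization of Tsallis
relative entropy reduces to the splitting identity \eqref{eq:split}. The
partition inequality supplies one half of this identity and joint convexity
supplies the other. Lemma~\ref{lem:split} uses nothing about $d$ except that
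it is continuous and vanishes on the diagonal. It is therefore available,
on three or more letters, for any divergence of sum form whose summand has
these two properties.

\begin{thebibliography}{10}

\bibitem{Cover2006}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory},
2nd~ed. Hoboken, NJ: Wiley, 2006.

\bibitem{Furuichi2004}
S.~Furuichi, K.~Yanagi, and K.~Kuriyama, ``Fundamental properties of
Tsallis relative entropy,'' \emph{J. Math. Phys.}, vol.~45, no.~12,
pp.~4868--4877, 2004.

\bibitem{Zhang2004}
J.~Zhang, ``Divergence function, duality, and convex analysis,''
\emph{Neural Comput.}, vol.~16, no.~1, pp.~159--195, 2004.

\bibitem{Vigelis2018}
R.~F. Vigelis, L.~H.~F. de~Andrade, and C.~C. Cavalcante, ``Properties of a
generalized divergence related to Tsallis relative entropy,''
arXiv:1810.09503, 2018.

\bibitem{Pardo1997}
M.~C. Pardo and I.~Vajda, ``About distances of discrete distributions
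satisfying the data processing theorem of information theory,''
\emph{IEEE Trans. Inform. Theory}, vol.~43, no.~4, pp.~1288--1293, 1997.

\bibitem{Jiao2014}
J.~Jiao, T.~A. Courtade, A.~No, K.~Venkat, and T.~Weissman, ``Information
measures: the curious case of the binary alphabet,'' arXiv:1404.6810, 2014.

\bibitem{Lindblad1974}
G.~Lindblad, ``Expectations and entropy inequalities for finite quantum
systems,'' \emph{Commun. Math. Phys.}, vol.~39, pp.~111--119, 1974.

\bibitem{Hardy1988}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, \emph{Inequalities},
2nd~ed. Cambridge: Cambridge University Press, 1952.

\bibitem{Pales2020}
Z.~P\'ales and P.~Pasteczka, ``On the Jensen convex and Jensen concave
envelopes of means,'' arXiv:2007.10153, 2020.

\bibitem{Pales2026}
Z.~P\'ales and P.~Pasteczka, ``On subadditive quasi-arithmetic means,''
arXiv:2603.15324, 2026.

\end{thebibliography}

\end{document}
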